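# How Many Tasks Does Cross-Validation Need? Selection Thresholds for Multitask Smoothed Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multitask smoothed support vector machine (SVM) separates shared from heterogeneous features when its penalty is set from unknown population quantities. In practice the penalty minimizes the $V$-fold cross-validated misclassification rate, and the estimator is then refitted. We ask whether adding tasks makes this procedure select correctly. We consider Gaussian designs with $N$ observations, $p=N^{a+o(1)}$ features with $a>1/3$, and up to $N^{1/3-\epsilon}$ tasks. On a fine tuning grid, the probability of exact recovery tends either to one or to a constant $\varrho\in(0,1)$, and we find the boundary between the two cases. For a fixed number of tasks the boundary is $a=V/3$. With the standard group weight, noise features are excluded for every $a>1/3$ exactly when the number of tasks is asymptotically at least $\gamma_V\log N$, where $\gamma_V$ is explicit and $\gamma_5\approx24.8$. Many tasks can also cause a second error, in which a shared feature is reported as heterogeneous. This happens when an explicit variance ratio exceeds $V/(V-1)$. A coarser, randomly shifted grid removes both errors.

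*Key words and phrases:* Cross-validation, cube-root asymptotics, multitask learning, phase transition, support vector machine, variable selection.

## 1. Introduction

Peng et al. (2026) fit $M$ related linear classifiers by writing each slope as a common vector plus a centered deviation. They combine a smoothed hinge loss with a composite penalty of the kind used by Cai et al. (2022), and prove that a suitable deterministic penalty recovers both the shared and the heterogeneous features. For data analysis they recommend five-fold cross-validation of the misclassification rate, followed by a refit. They caution that this tuning rule carries no guarantee of recovery.

Earlier work gives reasons for pessimism. Shao (1993) obtained consistent model selection by letting the training fraction vanish, and Feng and Yu (2019) extended this approach to high dimensions. Leng et al. (2006) and Meinshausen and Bühlmann (2006) showed that a prediction-optimal lasso penalty can select the wrong model. Choudhury and Das (2025) proved selection inconsistency of the cross-validated lasso in fixed dimension. In high dimensions, Chetverikov et al. (2021) bounded its error and its number of selected variables up to logarithmic factors. Feng and Yu (2019) noted that a penalty tuned on subsamples is mismatched with the full sample, and the preprint arXiv:2612.48699 quantifies this shift when dimension and sample size are proportional. Error counts bring further variability (Hall and Kang, 2005; Yang, 2006), and their minimizers typically follow the cube-root asymptotics of Kim and Pollard (1990).

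Multitask theory points the other way. Group penalties benefit from many tasks because the norms of the noise scores concentrate (Lounici et al., 2011; Obozinski et al., 2011). These results, however, concern deterministic penalties. None of the papers above answers the following question: *can additional tasks make cross-validation select correctly, and how many are needed?*

We make three contributions. First, we derive the limit law of the selected penalty, which falls on one of two widely separated scales. Second, we obtain the limiting probability of exact recovery as a function of the numbers of features, tasks and folds. Tasks suppress noise features, but they can also make a shared feature look heterogeneous. Third, we show that coarsening the tuning grid restores consistency throughout our range.

### 1.1 Organization and Notations

Section 2 defines the procedure, Section 3 states the results, Section 4 gives an example, and Section 5 concludes. The Supplementary Material below contains the proofs.

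**Notations.** There are $M\ge2$ tasks with $n$ observations each. Put $N=Mn$, $\ell=\log N$ and $[q]=\{1,\dots,q\}$. A parameter $\theta$ is an array with columns $\theta^{(m)}\in\mathbb R^{p+1}$ and rows $\theta_0,\dots,\theta_p\in\mathbb R^M$, where row $0$ holds the intercepts.

For arrays and rows, $\langle\cdot,\cdot\rangle$ is $M^{-1}$ times the Euclidean inner product. The norm $\|\cdot\|$ and all gradients refer to it. A row $w$ has mean $\bar w$ and centered part $w^\circ=w-\bar w\mathbf 1$, called its *common block* and *deviation block*. We write $\odot$ for the entrywise product and $\varphi,\Phi$ for the standard normal density and distribution function. Constants $C$ do not depend on $n$, $M$ or $p$.

## 2. The Cross-Validated Multitask Smoothed SVM

Let $z_i=y_i(1,x_i^\top)^\top$, and let $m(i)$ be the task of observation $i$. Let $\phi_h$ be the convolution of the hinge loss with $h^{-1}K(\cdot/h)$. For a training set $T$, the estimator of Peng et al. is

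$$
\hat\theta_T(\lambda)\in\arg\min_\theta\{\mathcal L_T(\theta)+\lambda\mathcal P(\theta)\},\qquad 
\mathcal L_T(\theta)=\frac1{|T|}\sum_{i\in T}\phi_h(z_i^\top\theta^{(m(i))}),
$$

where

$$
\mathcal P(\theta)=\sum_{j=1}^p\Omega(\theta_j),\qquad \Omega(w)=|\bar w|+c\|w^\circ\| .
$$

In their notation $\bar\theta_j=\mu_j$, $\theta_j^\circ=\mathbf A_{j\cdot}$ and $c=\sqrt M\lambda_g$. We fix $c>0$; the standard weight is $c=1$. The dual norm is $\Omega^*(w)=\max\{|\bar w|,\|w^\circ\|/c\}$.

Fix $V\ge2$ and put $v=V/(V-1)$. Split each task into $V$ equal parts, independently of the data. Let $I_k$ collect the $k$th parts, and let $T_k$ be its complement. The selected penalty $\hat\lambda$ is any minimizer over a grid $\Lambda$ of

$$
\mathrm{CV}(\lambda)=\frac1N\sum_{k=1}^V\sum_{i\in I_k}I\{z_i^\top\hat\theta_{T_k}^{(m(i))}(\lambda)\le0\}.
$$

We then refit on all observations at $\hat\lambda$. The features with nonzero common blocks form $\hat S_\mu$, and those with nonzero deviation blocks form $\hat S_\alpha$.

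The grid is $\Lambda=\{e^{(i+\upsilon)\iota_N}:i\in\mathbb Z\}\cap[N^{-1},N]$, with offset $\upsilon\in[0,1)$ and mesh $N^{-C}\le\iota_N\to0$. Put $w_N=\sqrt{\ell(M+\ell)}$. The grid is *fine* if $\iota_Nw_N\to0$. It is *coarse* if $\iota_Nw_N\to\infty$ and $\upsilon$ is uniform and independent of the data.

## 3. Theoretical Analysis

### 3.1 The Selected Penalty

**Condition 1.** The observations are independent. In task $m$, $y$ is uniform on $\{-1,1\}$ and $x\mid y\sim\mathcal N(y\delta^{(m)},\Sigma^{(m)})$. For a fixed $q$, the *noise features* $j>q$ are standard normal and independent of each other, of $y$ and of the first $q$ features. The eigenvalues of $\Sigma^{(m)}$ lie in $[1/C,C]$, and $\delta^{(m)\top}(\Sigma^{(m)})^{-1}\delta^{(m)}=\Delta^2$ for a fixed $\Delta>0$.

**Condition 2.** The bandwidth $h>0$ is fixed. The kernel $K$ is a positive symmetric density with finite first moment and bounded derivative.

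Put $u^{(m)}=(0,(\Sigma^{(m)})^{-1}\delta^{(m)}/\Delta)$ and $U=z^\top u^{(m)}\sim\mathcal N(\Delta,1)$. Since $E(z\mid U)=(0,\delta^{(m)})U/\Delta$, the population gradient of task $m$ at $tu^{(m)}$ is

$$
\psi(t)\,(0,\delta^{(m)}),\qquad \psi(t)=E\{U\phi_h'(tU)\}/\Delta. \tag{3.1}
$$

Here $\psi'>0$ and $\psi(0)<0<\psi(\infty)$. The target is therefore $\theta^{*(m)}=t^*u^{(m)}$, where $\psi(t^*)=0$. The unsmoothed target is another positive multiple of the same array (compare Koo et al., 2008). Thus the active sets $S_\mu,S_\alpha$ of $\theta^*$ are those of Peng et al. Put $\sigma^2=E\phi_h'(t^*U)^2$.

Call rows $0,\dots,q$ the *core*, and let $H$ be the population Hessian on the core at $\theta^*$. Let $\Pi$ project onto the space $\mathcal T$ of core arrays whose inactive blocks vanish. With $+$ denoting the pseudoinverse, define

$$
H^-=(\Pi H\Pi)^+,\qquad R=I-HH^-,\qquad \mathbf s=H^-\nabla_{\mathcal T}\mathcal P(\theta^*).
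$$

The array $\mathbf s$ is the direction of shrinkage. For a core array $w$, let $\Omega^*_{\rm in}(w)$ be the largest of $|\bar w_j|$ over $j\in[q]\setminus S_\mu$ and $\|w_j^\circ\|/c$ over $j\in[q]\setminus S_\alpha$. Fix $\eta_0>0$.

**Condition 3.** The sets $S_\mu,S_\alpha$ are fixed, every active block of $\theta^*$ has norm at least $\eta_0$, and $\Omega^*_{\rm in}(H\mathbf s)\le1-\eta_0$.

**Condition 4.** With $\delta_j=(\delta_j^{(m)})_{m\le M}$, every $w\in\mathbb R^M$ satisfies $\max_{j\in S_\mu\cup S_\alpha}|\Omega^*(w\odot\delta_j)-1|\ge\eta_0$.

**Remark 1.** Condition 3 is a population form of the beta-min and irrepresentable conditions. Condition 4 ensures that shrinkage rotates the classifiers instead of only rescaling them. It holds if two active features have class means that are constant across tasks and have fixed, unequal magnitudes.

Give the columns of task $m$ the norm $|(b,\beta)|^2=b^2+\beta^\top\Sigma^{(m)}\beta$, and let $\perp$ denote the component orthogonal to $u^{(m)}$. Put

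$$
\bar\kappa^2=M^{-1}\sum_m|\mathbf s^{(m)}_\perp|^2,\qquad \kappa_m=|\mathbf s_\perp^{(m)}|/\bar\kappa .
$$

Let $e^*$ be the core part of the full-sample gradient at $\theta^*$, and define

$$
\nu_N=\max_{j\in[q]\setminus S_\alpha}\frac{nE\|(Re^*)_j^\circ\|^2/\sigma^2}{1-\|(H\mathbf s)_j^\circ\|^2/c^2},
$$

with $\max\emptyset=0$. This ratio compares the effective score variance of a homogeneous core feature with that of a noise feature.

**Condition 5.** For some $\epsilon>0$, $M\le N^{1/3-\epsilon}$. Moreover $M/\ell\to\gamma\in[0,\infty]$, $\log p/\ell\to a\in(1/3,\infty)$ and $\nu_N\to\nu$. The empirical law of the $\kappa_m$ converges to that of a variable $\kappa$.

The last two requirements always hold along subsequences. For $\gamma<\infty$ and $t\ge\gamma$, put

$$
J_\gamma(t)=\tfrac12\{t-\gamma-\gamma\log(t/\gamma)\},\qquad J(t)=\min\{J_\gamma(t),\,t/(2c^2)\},
$$

with $J_0(t)=t/2$. Let $\xi>\gamma$ solve $J(\xi)=a-1/3$. If $\gamma>0$, we exclude the case where the two terms of the minimum agree at $\xi$, which can occur only for $c>1$. Define

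$$
\rho_N=2\Big(\frac{e^{\Delta^2/2}}{\Delta^2N}\Big)^{1/3},\qquad 
\lambda_{\rm cube}=\frac{t^*\rho_N}{\bar\kappa},\qquad
\lambda_{\rm edge}=\frac\sigma c\times\begin{cases}\sqrt{v\xi\ell/N},&\gamma<\infty,\\ \sqrt{v/n},&\gamma=\infty.\end{cases}
$$

Finally, let $G$ be the continuous centered Gaussian process on $\mathbb R$ with $G(0)=0$ and $E\{G(\tau)-G(\tau')\}^2=\mathcal V(\tau,\tau')$, where

$$
\mathcal V(\tau,\tau')=\begin{cases}
(\tau'-\tau)E\kappa,&0\le\tau\le\tau',\\
E(\tau^2+\kappa^2\tau'^2)^{1/2},&\tau<0\le\tau',\\
\{\tau^2-\tau'^2-2\tau'^2\log(\tau/\tau')\}^{1/2},&\tau\le\tau'<0.
\end{cases}
$$

Let $\tau_*$ minimize $Z(\tau)=\tau^2+G(\tau)$, and put $\varrho=\Pr(\tau_*>0)$.

**Theorem 1.** *Under Conditions 1–5 and for a fine grid, $\hat\lambda/\lambda_{\rm cube}$ converges in distribution to $\max(\tau_*,0)$. For every $\varepsilon\in(0,1)$,*

$$
\Pr(|\hat\lambda/\lambda_{\rm edge}-1|<\varepsilon)\to1-\varrho .
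$$

*Moreover $0<\varrho<1$. If $\kappa\equiv1$, then $\varrho$ is an absolute constant and $\varrho\le1/2$.*

Error counts cannot rank classifiers that lie within order $N^{-1/3}$ of the Bayes rule. The regularization path reaches this distance twice. At $\lambda_{\rm cube}$ it does so through shrinkage, and at $\lambda_{\rm edge}$ by admitting about $N^{1/3}$ noise features. Each region wins with positive probability.

### 3.2 Variable Selection Consistency

Write $\pi_N=\Pr(\hat S_\mu=S_\mu,\ \hat S_\alpha=S_\alpha)$, and consider the inequalities

$$
\text{(N)}\quad J(v\xi)>a,\qquad\qquad \text{(H)}\quad v\xi>\nu\gamma .
$$

When $\gamma=\infty$, (N) holds by convention and (H) means $v>\nu$.

**Theorem 2.** *Assume Conditions 1–5 and a fine grid. If (N) and (H) both hold, then $\pi_N\to1$. If either is strictly reversed, then $\pi_N\to\varrho$, and the following occur with probability tending to $1-\varrho$.*

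1. *If (N) is reversed, $N^{a-J(v\xi)+o(1)}$ noise features are selected.*
2. *If (H) is reversed, $\hat S_\alpha$ contains a feature of $[q]\setminus S_\alpha$.*

**Corollary 1.** *Suppose also that $c\le1$. For $\gamma<\infty$, put*

$$
a_*=\frac13+J_\gamma\Big(\max\Big\{\gamma,\ (V-1)\big(\tfrac23+\gamma\log v\big),\ \frac{\nu\gamma}{v}\Big\}\Big).
$$

*Then $\pi_N\to1$ if $a>a_*$, and $\pi_N\to\varrho$ if $a<a_*$. In particular:*

1. *If $M=o(\log N)$, then $a_*=V/3$.*
2. *If $\nu<v$, selection is consistent for every $a>1/3$ if and only if*
$$\gamma\ge\gamma_V:=\frac{2}{3(v-1-\log v)} .$$
3. *If $\nu>v$, then for each $a$ selection is inconsistent for all sufficiently large $\gamma\le\infty$.*

Numerically, $\gamma_2\approx2.2$, $\gamma_5\approx24.8$ and $\gamma_{10}\approx116$.

The refit keeps the penalty but divides the score variance by $v$. More tasks make the norm of a noise score more concentrated, so this reduction eventually removes every noise feature. However, $\lambda_{\rm edge}$ is determined by the noise features alone. Once $M$ is of order $\log N$, it need not dominate the deviation score of a shared feature.

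**Theorem 3.** *Under Conditions 1–5 and for a coarse grid, $\pi_N\to1$, whether or not (N) and (H) hold. Moreover $\hat\lambda/\lambda_{\rm cube}$ converges in distribution to the minimizer of $Z$ on $[0,\infty)$.*

**Remark 2.** When $\hat\lambda\asymp\lambda_{\rm cube}$, equation (S6) below shows that the estimation error has exact order $N^{-1/3}$. This exceeds the stochastic term $\sqrt{(M+\ell)/N}$ in the bound of Peng et al. by a power of $N$. The coarse grid therefore gains correct selection at a cost in estimation accuracy.

**Remark 3.** The consistency statements extend to joint tuning over finitely many pairs $(h,c)$ if each pair meets their hypotheses. Indeed, a joint minimizer also minimizes the criterion of its own pair.

## 4. An Example

Take the simulation design of Peng et al. without the random perturbation of its signs. Thus $M$ is even, $q=5$, $\Sigma^{(m)}=I$, and

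$$
\delta^{(m)}\propto(1,\,0.6,\,0.4,\,0.5\varsigma_m,\,-0.5\varsigma_m,\,0,\dots,0),
$$

with balanced signs $\varsigma_m=\pm1$. The tasks differ only by a reflection. Hence $H\mathbf s\in\mathcal T$ and $\kappa_m=1$, and Conditions 3 and 4 hold for every $c$ and $h$.

Let $M\to\infty$. Put $w=u_4^2+u_5^2$,

$$
\beta_1=E\{U^2\phi_h'(t^*U)^2\}/\sigma^2,\qquad \beta_2=E\{U^2\phi_h''(t^*U)\}/E\phi_h''(t^*U).
$$

The slope score has covariance $\sigma^2\{I-(1-\beta_1)uu^\top\}$, and the slope Hessian is proportional to $I-(1-\beta_2)uu^\top$. Up to an operator of bounded rank and norm, $R$ maps $e_j$ to $e_j-H_{jS_\alpha}H_{S_\alpha S_\alpha}^{-1}e_{S_\alpha}$ within each task. Taking variances gives

$$
\nu=\max_{j\le3}\Big[1+u_j^2\,\frac{(1-\beta_2)^2w-(1-\beta_1)}{\{1-(1-\beta_2)w\}^2}\Big].
$$

As $h\to0$, $t^*$ tends to the root $t_0$ of $\varphi(1/t_0-\Delta)=\Delta\Phi(1/t_0-\Delta)$, while $\beta_1\to1-\Delta/t_0$ and $\beta_2\to t_0^{-2}$.

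At the signal strength used by Peng et al., $t_0^2=2.02$ and $\Delta\approx0.99$. Hence $\nu<1$ for small $h$, and enough tasks give consistency.

If instead we let $\Delta\to0$ after $h\to0$, then $t_0\to0$ and $\nu\to1+u_1^2/w=3>v$. So for suitably small fixed $\Delta$ and $h$, and $M\gg\log N$, a fine grid reports a purely shared feature as heterogeneous with limiting probability at least $1/2$. This holds for every number of folds.

## 5. Conclusions

Logarithmically many tasks can make ordinary cross-validation select correctly, and the required constant depends only on the number of folds when $c\le1$. Whether further tasks then produce spurious heterogeneity is decided by the ratio $\nu$.

The results are asymptotic, and the slow growth of $N^{1/3}$ may limit their numerical accuracy. We have not treated the boundary cases, $a\le1/3$, $M\ge N^{1/3}$, stratified folds, unbalanced classes or correlated noise features.

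## Supplementary Material

We write $\tilde O(\cdot)$ for a bound up to a fixed power of $\ell$. Bounds on random quantities hold with probability tending to one, simultaneously over tasks, features, grid points and the $V+1$ training sets, which include the full sample. All union bounds involve polynomially many events.

Put $\varepsilon_N=N^{-1/2}/\ell$ and $\lambda_+=N^{-1/3}\ell^2$. By Condition 5, $n^{-1/2}$ is smaller than $N^{-1/3}$, and $n^{-1/2}N^{-1/6}$ is smaller than $\varepsilon_N$, in both cases by a power of $N$.

### S1. Population Calculations

If $\omega\perp u$, then $z^\top\omega$ is symmetric, independent of $U$, and has variance $|\omega|^2$. Put $d=E\phi_h''(t^*U)$. The Hessian form of a task in the direction $tu+\omega$ is

$$t^2E\{U^2\phi_h''(t^*U)\}+d|\omega|^2.$$

Hence the Hessian has eigenvalues in $[1/C,C]$. It decouples the intercept, and it equals $dI$ on the decoupled noise coordinates.

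It follows that $\mathbf s$ has zero intercepts and $\|\mathbf s\|\le C$. Its rows outside $S_\alpha$ are constant, and the rows of $H\mathbf s$ in $S_\alpha$ have bounded entries. Its columns are therefore bounded.

By Condition 3, $\Omega^*((H\mathbf s)_j)=1$ on $S_\mu\cup S_\alpha$. By (3.1), the Hessian maps $u^{(m)}$ to a multiple of $(0,\delta^{(m)})$. Condition 4 now gives $\bar\kappa\asymp1$. Thus the $\kappa_m$ are bounded and $E\kappa^2=1$.

If a column equals $t(u+\omega)$ with $t>0$ and $\omega\perp u$, call $\omega$ its *tilt*. Its error rate is $Q(\omega)=E\Phi(-\Delta-z^\top\omega)$. Any other column has error rate at least $1/2$, and we set $|\omega|=\infty$. Symmetry and Taylor expansion give

$$
\begin{gathered}
Q(\omega)-Q(0)=\tfrac12\Delta\varphi(\Delta)|\omega|^2+O(|\omega|^4),\\
|Q(\omega)-Q(\omega')|\le C(|\omega|+|\omega'|)|\omega-\omega'|.
\end{gathered}\tag{S1}
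$$

The function $\Phi(-\Delta-t)+\Phi(-\Delta+t)$ strictly increases in $|t|$. Hence the excess error rate is of order $\min(|\omega|^2,1)$ for all columns.

Two rules disagree with probability $E|\Phi(-\Delta-z^\top\omega)-\Phi(-\Delta-z^\top\omega')|\le|\omega-\omega'|$. For tilts with zero intercept, this probability is

$$
\sqrt{2/\pi}\,\varphi(\Delta)|\omega-\omega'|+O(|\omega|^2+|\omega'|^2). \tag{S2}
$$

**Lemma S1.** *Let $\vartheta=\vartheta(e,\lambda)$ minimize $\frac12\langle\vartheta,H\vartheta\rangle+\langle e,\vartheta\rangle+\lambda\mathcal P(\theta^*+\vartheta)$ over core arrays. As $\lambda+\|e\|\to0$,*

$$\|\vartheta+\lambda\mathbf s\|\le C(\|e\|+\lambda^2).$$

*There is an array $\Gamma=Re-\lambda H\mathbf s+o(\lambda)$ such that $\theta^*+\vartheta$ has exactly the active blocks of $\theta^*$ if and only if $\Omega^*_{\rm in}(\Gamma)\le\lambda$. If this bound fails, and only on deviation blocks, then an inactive deviation block of $\vartheta$ is nonzero.*

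*Proof.* On $\mathcal T$, the penalty has a Lipschitz gradient near $\theta^*$. The minimizer over $\mathcal T$ is therefore

$$\check\vartheta=-H^-e-\lambda\mathbf s+O\{\lambda(\lambda+\|e\|)\}.$$

Put $\Gamma=H\check\vartheta+e$. By the optimality conditions, $\check\vartheta=\vartheta$ exactly when $\Omega^*_{\rm in}(\Gamma)\le\lambda$. If the common blocks of $\Gamma$ obey this bound, then $\check\vartheta$ remains optimal when all common blocks are freed, which proves the last claim. At $e=0$ the bound holds by Condition 3. Strong convexity makes $\vartheta$ Lipschitz in $e$, which proves the first claim. ∎

### S2. The Path of the Noise Features

The proximal map of $\lambda\Omega$ is

$$
\mathcal S_\lambda(w)=(1-\lambda/|\bar w|)_+\bar w\mathbf 1+(1-c\lambda/\|w^\circ\|)_+w^\circ .
$$

Its norm is the distance from $w$ to the ball $\{\Omega^*\le\lambda\}$.

Let the rows $g_j$, $j>q$, have independent $\mathcal N(0,v\sigma^2/n)$ entries. Let $\eta(\lambda)$ have zero core and noise rows $d^{-1}\mathcal S_\lambda(g_j)$. Put

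$$r(\lambda)^2=E\|\eta(\lambda)\|^2,\qquad r(\lambda,\lambda')^2=E\|\eta(\lambda)-\eta(\lambda')\|^2.$$

Write $x=\lambda\sqrt{N/v}/\sigma$, and let $f_k$ be the $\chi_k$ density. With $f(t)=f_1(t)+c^3f_{M-1}(ct)$,

$$
E\langle\eta(\lambda),\eta(\lambda')\rangle=\frac{(p-q)v\sigma^2}{d^2N}\int(t-x)_+(t-x')_+f(t)\,dt .
$$

Also $\Pr\{\Omega^*(g_j)>\lambda\}=\bar F(x)$, where $\bar F$ is the survival function of $\max(\chi_1,\chi_{M-1}/c)$ for independent chi variables.

Let $\mathcal W=\{\lambda:\ell^{-2}\le N^{1/3}r(\lambda)\le\ell^2\}$ and $\lambda_-=\min\mathcal W$. Since $a>1/3$, we have $r(\lambda_-)=N^{-1/3}\ell^2$.

**Lemma S2.**

(a) *If $\bar F(x)\ge1/p$, then $\bar F(x-C/\ell)\sim\bar F(x)$.*

(b) *Uniformly on $\mathcal W$, we have $\lambda\sim\lambda_{\rm edge}$, $-\mathrm d\log r/\mathrm d\log\lambda\asymp w_N$ and $p\bar F(x)\asymp N\ell\, r(\lambda)^2$.*

(c) *For $\lambda,\lambda'\ge\lambda_-$, we have $r(\lambda,\lambda')\le C|r(\lambda)-r(\lambda')|+CN^{-1/3}\ell^{-2}$. If $r(\lambda)$ and $r(\lambda')$, divided by $t^*\rho_N$, tend to $t$ and $t'$, then $r(\lambda,\lambda')/(t^*\rho_N)\to\mathcal V(-t,-t')$.*

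(d) *If $\lambda\sim\lambda_{\rm edge}$, then $\bar F(\sqrt v\,x)$ is $N^{-J(v\xi)+o(1)}$ for $\gamma<\infty$, and is $o(1/p)$ for $\gamma=\infty$.*

*Proof.* The density $f_k$ is log-concave and is of order one at its mode $\sqrt{k-1}$. Beyond the mode, $-(\log f_k)''\in[1,2]$. At distance $t$ beyond it, the slope $b=-(\log f_k)'$ therefore lies in $[t,2t]$, and $-\log f_k$ lies in $[t^2/2,t^2]$ up to $O(1)$.

Integration gives two consequences, both uniform in $k$. First, the hazard rate is at most $C(1+t)$ beyond the mode and at most $C$ before it. This yields $|\bar F'|\le C\bar F\sqrt{\log(e/\bar F)}$, and hence (a). Second, as $t\to\infty$, the $i$th moment of the positive excess over that point is asymptotic to $i!f_k/b^{i+1}$.

Put $F_i(x)=\int_x^\infty(t-x)^if(t)\,dt$, so that $F_0\asymp\bar F$. On $\mathcal W$ we have $F_2=N^{1/3-a+o(1)}$, so both components of $f$ are far beyond their modes.

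Suppose $\gamma<\infty$. If $c^2x^2/\ell\to t$, the explicit chi densities show that the two components are $N^{-t/(2c^2)+o(1)}$ and $N^{-J_\gamma(t)+o(1)}$. Thus $c^2x^2\sim\xi\ell$ on $\mathcal W$. One component dominates unless $\gamma=0$ and $c=1$, in which case their slopes are asymptotically equal.

If $\gamma=\infty$, then $cx-\sqrt M\asymp\sqrt\ell$ on $\mathcal W$ and $f_1$ is negligible. These tail estimates also give (d).

In all cases $-(\log F_2)'\asymp\sqrt\ell$, so $x$ varies by $o(1)$ over $\mathcal W$. Hence there is $b_N\asymp\sqrt\ell$ such that, uniformly on $\mathcal W$,

$$F_i\sim i!f/b_N^{i+1},\qquad i=0,1,2.$$

This proves (b).

The curve $x\mapsto(\cdot-x)_+$ in $L^2(f)$ has speed $F_0^{1/2}$, and its norm decreases at rate $F_1/F_2^{1/2}$. The ratio of these tends to $\sqrt2$ on $\mathcal W$. Together with the triangle inequality beyond $\mathcal W$, this gives the bound in (c).

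If $t\ge t'>0$, then $b_N(x'-x)\to2\log(t/t')$. The normalized inner product, which is proportional to $F_2(x')+(x'-x)F_1(x')$, therefore tends to $t'^2\{1+\log(t/t')\}$. This gives $\mathcal V$. The case $t'=0$ follows from the triangle inequality. ∎

### S3. Expansion of the Estimator

We first construct Gaussian scores that ignore the observations near the Bayes boundary. Let $\mathcal B=\{i:|U_i|\le N^{-1/3}\ell^3\}$ and $a_i=-\phi_h'(t^*U_i)$. For each task, fold and noise feature, put

$$
\zeta^{(m)}_{jk}=\sum a_iz_{ij}\Big/\Big(\sum a_i^2\Big)^{1/2},
$$

summing over the observations of task $m$ in $I_k\setminus\mathcal B$. If there are none, use an independent standard normal.

The $\zeta$'s are independent standard normals. They are also independent of all core coordinates and of the noise coordinates of the observations in $\mathcal B$. For a training set $T$ with $n_T$ observations per task, define

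$$
g_j^{(m)}=\frac{\sigma\sqrt{n/V}}{n_T}\sum_{k:I_k\subset T}\zeta_{jk}^{(m)}\sim\mathcal N(0,\sigma^2/n_T).
$$

Define $\eta_T(\lambda)$ from these rows as in S2.

Each task has $\tilde O(nN^{-1/3})$ observations in $\mathcal B$, and each sum $\sum a_i^2$ equals $(\sigma^2n/V)\{1+\tilde O(N^{-1/3})\}$. Conditional Gaussian tail bounds therefore give

$$
\max_{j>q}\|\nabla_j\mathcal L_T(\theta^*)+g_j\|=\tilde O(n^{-1/2}N^{-1/6}). \tag{S3}
$$

The distance $|\eta_{T_k}^{(m)}(\lambda)-\eta_{T_k}^{(m)}(\lambda')|$ is a $Cn^{-1/2}$-Lipschitz function of $\zeta$. By exchangeability of the tasks in $g$, its mean square is $r(\lambda,\lambda')^2$. Gaussian concentration gives

$$
|\eta_{T_k}^{(m)}(\lambda)-\eta_{T_k}^{(m)}(\lambda')|=r(\lambda,\lambda')+\tilde O(n^{-1/2}) \tag{S4}
$$

for $\lambda,\lambda'\in\Lambda\cup\{\lambda_-,\infty\}$. Thus $\|\eta_{T_k}(\lambda_-)\|\sim N^{-1/3}\ell^2$. For the full sample this norm is stochastically smaller.

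The operator norm bound for Gaussian matrices and a union bound give, within each task,

$$
n_T^{-1}\sum_i(z_i^\top w)^2\le C(1+s\ell/n)|w|^2 \tag{S5}
$$

for all $s$ and all $w$ with at most $s$ nonzero noise coordinates.

We also have $\max|z_{ij}|=\tilde O(1)$. By Bernstein's inequality, the entries of each task's gradient and Hessian at $\theta^*$ are within $\tilde O(n^{-1/2})$ of their expectations. A net argument gives the same for its core gradient at $tu^{(m)}$, uniformly over bounded $t$.

**Lemma S3.** *For $\lambda\in[\lambda_-,\lambda_+]$, every minimizer $\hat\theta_T(\lambda)$ has noise rows $d^{-1}\mathcal S_\lambda\{g_j+\tilde O(n^{-1/2}N^{-1/6})\}$. Its core is $\theta^*+\vartheta(e,\lambda)$, where $e$ is within $o(N^{-1/2})$ of the core of $\nabla\mathcal L_T(\theta^*)$. Consequently,*

$$
\|\hat\theta_T(\lambda)-\theta^*+\lambda\mathbf s-\eta_T(\lambda)\|=\tilde O(n^{-1/2}). \tag{S6}
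$$

*Proof.* We use a primal–dual witness argument (Wainwright, 2009). Let $\mathcal J=\{j>q:\Omega^*(g_j)>\lambda_--\varepsilon_N\}$. Lemma S2(a,b) and Markov's inequality give $|\mathcal J|\le N^{1/3}\ell^6$.

Consider arrays $w$ supported on the core and $\mathcal J$, with $\|w\|\le D=N^{-1/3}\ell^3$. Linearize $\nabla\mathcal L_T(\theta^*+w)$ at $\theta^*$, using the population Hessian. By (S5) and the boundedness of $\phi_h'''$, the error in any coordinate of task $m$ is

$$\tilde O(n^{-1/2}\|w^{(m)}\|_1+|w^{(m)}|^2).$$

The error in any row thus has norm

$$
\tilde O(n^{-1/2}N^{1/6}D+\sqrt M D^2)=\tilde O(n^{-1/2}N^{-1/6}). \tag{S7}
$$

Integrate this expansion, and use $-\langle g_j,w_j\rangle+\lambda\Omega(w_j)\ge-\|\mathcal S_\lambda(g_j)\|\|w_j\|$. When $\|w\|=D$, the objective exceeds its value at $\theta^*$ by at least

$$
D^2/C-D\{d\|\eta_T(\lambda_-)\|+C\lambda+\tilde O(n^{-1/2})\}>0 .
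$$

By convexity, all minimizers with this support lie inside the ball.

For noise rows $j\notin\mathcal J$, (S3) and (S7) give $\Omega^*(\nabla_j\mathcal L_T)<\lambda$ at these minimizers, so they are global. Strict convexity of $\phi_h$ makes the gradient the same at all global minimizers. All of them therefore vanish on these rows.

The optimality conditions, with (S3) and (S7), give the stated forms. Summing over $\mathcal J$ and applying Lemma S1 gives (S6). ∎

### S4. Localization of the Selected Penalty

**Lemma S4.** *With probability tending to one, $\hat\lambda\in[\lambda_-,\lambda_+]$.*

*Proof. Step 1: the selected classifiers have small tilts.* Let $\bar\omega(\lambda)^2$ be the average of $\min(|\omega|^2,1)$ over the tilts of all tasks and folds. Put

$$\mathrm{CV}_0(\lambda)=\mathrm{CV}(\lambda)-N^{-1}\sum_iI\{U_i\le0\}.$$

Apply Bernstein's inequality to each fold, conditionally on its training set. By S1, $\mathrm{CV}_0$ differs from a quantity of order $\bar\omega^2$ by at most $C\sqrt{\bar\omega\ell/N}+C\ell/N$.

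At a grid point of order $N^{-1/3}$, (S6) gives $\bar\omega=O(N^{-1/3})$. Comparison with this point shows that $\bar\omega(\hat\lambda)\le N^{-1/3}\ell$.

Now fix $T=T_1$ and write $\hat\theta^{(m)}=t_m(u^{(m)}+\omega_m)$ for its fit at $\hat\lambda$. Let $\hat s$ be the number of nonzero noise rows, and put $\nabla=\nabla\mathcal L_T(\hat\theta)$.

*Step 2: $\hat s\le N$ almost surely.* Every nonzero noise row satisfies

$$\Omega^*\Big\{\Big(\sum_{i\in T:\,m(i)=m}w_iz_{ij}\Big)_{m\le M}\Big\}=1,$$

with one vector $w\in\mathbb R^{|T|}$ common to all rows. For fixed $w$, homogeneity shows that this confines the data of feature $j$ to a semialgebraic set of codimension at least one. For $N+1$ given features the codimension is at least $N+1$. The union over $w$ still has positive codimension, so it is null.

Let $\mathcal E_m$ be the root mean square of $z_i^\top\omega_m$ over the training data of task $m$. Put $B=(1+\hat s\ell/n)^{1/2}N^{-1/3}\ell$. By (S5),

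$$\|(\mathcal E_m)_m\|\le CB,\qquad \max_m(\mathcal E_m+|\omega_m|)=\tilde O(MN^{-1/3})=o(1).$$

*Step 3: the scales $t_m$ are bounded.* Since $\phi_h(t)\ge(-t)_+$, the empirical loss of task $m$ is at least $t_m/C$. Comparison with $\theta=0$ gives $M^{-1}\sum_m t_m\le C$.

Let $m$ attain $t=\max_m t_m$. For $j\in[q]$, the common block of $\hat\theta_j$ is bounded and $\|\hat\theta_j^\circ\|\le C\sqrt t$. With $0/0=0$, the optimality conditions give

$$
\sum_{j\in[q]}\nabla_j^{(m)}\hat\theta_j^{\circ(m)}\le\hat\lambda\sum_{j\in[q]}\Big\{|\hat\theta_j^{\circ(m)}|-c\frac{(\hat\theta_j^{\circ(m)})^2}{\|\hat\theta_j^\circ\|}\Big\}.
$$

For large $t$ the right side is at most $\hat\lambda(Ct-t^{3/2}/C)$, which is negative. Since $|\phi_h'|\le1$, the left side equals $\hat\theta^{(m)\top}\nabla^{(m)}+o(t)+O(1)$. By convexity, $\hat\theta^{(m)\top}\nabla^{(m)}\ge t/C-\phi_h(0)$. Hence $t\le C$.

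*Step 4: the penalty and the fitted margins.* By (3.1), the core gradient of task $m$ is

$$\psi(t_m)(0,\delta^{(m)})+O(\mathcal E_m)+\tilde O(n^{-1/2}).$$

The rows in $S_\mu\cup S_\alpha$ are nonzero because the tilts are small, so $\Omega^*(\nabla_j)=\hat\lambda$ on these rows. Condition 4 gives $\hat\lambda\le CB$.

Since $\sum_{j\in S_\mu\cup S_\alpha}(\delta_j^{(m)})^2\ge1/C$, we also get $\|(\psi(t_m))_m\|\le CB$. Hence $\|(t_m-t^*)_m\|\le CB$. The fitted margins are thus within $CB$ of those of $\theta^*$ in root mean square. By (S5) and duality, every set $\mathcal I$ of noise rows satisfies

$$
\sum_{j\in\mathcal I}\|\nabla_j-\nabla_j\mathcal L_T(\theta^*)\|^2\le C(1+|\mathcal I|\ell/n)B^2. \tag{S8}
$$

*Step 5: $\hat s\le4n$.* We may assume $p-q>4n$. Step 2 gives $B\sqrt{\ell/n}=\tilde O(MN^{-5/6})=o(\varepsilon_N)$. By (S3) and (S8),

$$|\Omega^*(\nabla_j)-\Omega^*(g_j)|\le\varepsilon_N$$

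for all but fewer than $n$ exceptional noise rows.

Choose $\lambda_1$ so that the expected number of rows with $\Omega^*(g_j)>\lambda_1$ is $2n$. At least $n$ rows exceed $\lambda_1$, so $\hat\lambda\ge\lambda_1-\varepsilon_N$. A nonzero row that is not exceptional therefore has $\Omega^*(g_j)\ge\lambda_1-2\varepsilon_N$. By Lemma S2(a), there are at most $3n$ such rows.

*Step 6: conclusion.* Now $B\le CN^{-1/3}\ell^{3/2}$, so $\hat\lambda\le\lambda_+$. If $\hat\lambda<\lambda_-$, then $\|\mathcal S_{\lambda_-}(g_j)\|\le\|g_j+\nabla_j\|$ for every noise row. Summing over $\mathcal J$ with (S3) and (S8) gives $\|\eta_T(\lambda_-)\|\le CN^{-1/3}\ell^{3/2}$. This contradicts (S4). ∎

### S5. Proof of Theorem 1

*Step 1: simplifying the tilts.* Restrict the grid to $[\lambda_-,\lambda_+]$. For fold $k$ and task $m$, define

$$
\big(\tau(\lambda),\tilde\omega_{km}(\lambda)\big)=\begin{cases}
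\big(\lambda/\lambda_{\rm cube},\ -\lambda\mathbf s^{(m)}_\perp/t^*\big),&\lambda\ge\ell/\sqrt n,\\
\big(-r(\lambda)/(t^*\rho_N),\ \eta^{(m)}_{T_k}(\lambda)/t^*\big),&\lambda<\ell/\sqrt n.
\end{cases}
$$

In the first case $\eta_{T_k}(\lambda)=0$, and in the second $\lambda\mathbf s=\tilde O(n^{-1/2})$. By (S6), the true tilts differ from $\tilde\omega$ by $\tilde O(n^{-1/2})$ in root mean square.

Both sets of tilts depend only on $T_k$. By (S1) and conditional Bernstein bounds, substituting $\tilde\omega$ changes $\mathrm{CV}_0$ uniformly by

$$\tilde O(N^{-1/3}n^{-1/2}+N^{-1/2}n^{-1/4})=o(N^{-2/3}).$$

*Step 2: decoupling the folds.* Replace the noise coordinates of all observations outside $\mathcal B$ by fresh standard normals. The resulting sample $(z_i')$ has the original law and is independent of $\zeta$.

For $i\in I_k$, both $z_i$ and $z_i'$ are independent of $\tilde\omega_{km}$. Their inner products with it are therefore at most $CN^{-1/3}\ell^{5/2}$ in absolute value. So outside $\mathcal B$ both error indicators equal $I\{U_i\le0\}$. Inside $\mathcal B$ we have $z_i'=z_i$.

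We may thus evaluate the criterion on $(z_i')$. Conditionally on $\zeta$, all $N$ summands are now independent. Divide this criterion by $\frac12\Delta\varphi(\Delta)\rho_N^2$ and call the result $Z_N$. Then $\hat\lambda$ minimizes $Z_N$ up to $o_P(1)$.

*Step 3: convergence.* Condition on a value of $\zeta$ satisfying (S4). By (S1), $Z_N$ has mean $\tau^2+o(1)$ uniformly. Its summands are $O(N^{-1/3})$. By Lemma S2(c), its increments have variance at most $C(|\tau-\tau'|+\ell^{-2})$.

Core tilts and noise tilts are orthogonal, and $\rho_N$ was chosen so that

$$
\sqrt{2/\pi}\,\varphi(\Delta)\rho_N/N=\{\tfrac12\Delta\varphi(\Delta)\rho_N^2\}^2 .
$$

By (S2) and Lemma S2(c), the increment variances therefore tend to $\mathcal V$ whenever the values of $\tau$ converge. Lindeberg's theorem gives finite-dimensional convergence to $Z$. In particular $G$ exists, and it has a continuous version because $\mathcal V\le C|\tau-\tau'|$.

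Take a maximal $\ell^{-2}$-separated subset of the values of $\tau$. On this subset, centered increments have fourth moments at most $C|\tau-\tau'|^2$. Bernstein's inequality shows that passing to the nearest point of the subset changes the centered process by $o_P(1)$ uniformly.

Kolmogorov's criterion now gives asymptotic equicontinuity. On the subset, it also bounds the fourth moment of the centered maximum over $|\tau|\le A$ by $CA^2$ for $A\ge1$. Summing over dyadic shells against the drift $\tau^2$ shows that $\hat\tau=\tau(\hat\lambda)$ is tight. The same bound shows that $Z(\tau)\to\infty$ as $|\tau|\to\infty$.

A continuous Gaussian process on a $\sigma$-compact metric space, all of whose increments between distinct points have positive variance, almost surely has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6). Thus $\tau_*$ is unique. It is nonzero because $G$ is a nondegenerate Brownian motion on $[0,\infty)$, which makes $\min Z<0$.

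For a fine grid, Lemma S2(b) makes the values of $\tau$ asymptotically dense in every compact interval. The argmin continuous mapping theorem gives $\hat\tau\Rightarrow\tau_*$. Negative values of $\tau$ of order one correspond to $\lambda\in\mathcal W$, where $\lambda\sim\lambda_{\rm edge}=o(\lambda_{\rm cube})$. This proves both limits.

*Step 4: the constant.* For $\tau\le0$,

$$
\mathrm{Cov}\{G(\tau),G(1)\}=\tfrac12E\{|\tau|+\kappa-(\tau^2+\kappa^2)^{1/2}\}\le\tfrac12\mathrm{Var}\,G(1).
$$

Subtracting a large multiple of $\mathrm{Cov}\{G(\cdot),G(1)\}$ from $Z$ therefore makes its minimizer positive with positive probability. This shift preserves null sets by the Cameron–Martin theorem, so $\varrho>0$. The same argument at $-1$ gives $\varrho<1$.

If $\kappa\equiv1$, compare $G$ with Lévy's planar Brownian motion along two perpendicular half-lines. With the same drift, the minimizer of that process is positive with probability $1/2$, by symmetry. The two covariances differ only between distinct negative points, where that of $G$ is no larger.

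On finite sets, condition on the values at positive points and apply Slepian's inequality. The probability that all values at negative points exceed the minimum over positive points is no larger for $G$. Passing to dense sets gives $\varrho\le1/2$. ∎

### S6. Proofs of Theorems 2 and 3 and Corollary 1

*Proof of Theorem 2.* Apply Lemma S3 to the full sample. Since $\hat\tau\Rightarrow\tau_*\ne0$, it suffices to consider $1/A\le|\hat\tau|\le A$ for fixed $A$.

If $\hat\tau>0$, then $\hat\lambda\asymp N^{-1/3}$, which dominates all scores. No noise row is selected, and Lemma S1 gives the correct core blocks.

If $\hat\tau<0$, then $\hat\lambda\in\mathcal W$. The number of selected noise rows lies between the counts of $\Omega^*(g_j)$ above $\max\mathcal W+\varepsilon_N$ and above $\lambda_--\varepsilon_N$. Both counts are binomial. By Lemma S2(d), their means are $N^{a-J(v\xi)+o(1)}$, or $o(1)$ if $\gamma=\infty$. So no noise row is selected under (N), and assertion 1 holds when (N) is reversed.

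It remains to examine the core when $\hat\tau<0$. In orthonormal coordinates, $\sqrt Ne^*$ consists of $M$ independent centered blocks of fixed size with bounded fourth moments. A linear functional of $e^*$ with bounded norm is thus $O_P(N^{-1/2})$. A quadratic form with bounded operator norm deviates from its mean by $O_P(\sqrt M/N)$.

Since $\lambda_{\rm edge}^2\asymp(M+\ell)/N$, these fluctuations are $o_P(\lambda_{\rm edge})$ and $o_P(\lambda_{\rm edge}^2)$. The inactive common blocks of $\Gamma$ in Lemma S1 therefore satisfy their bound. For $j\in[q]\setminus S_\alpha$,

$$
\|\Gamma_j^\circ\|^2=E\|(Re^*)_j^\circ\|^2+\hat\lambda^2\|(H\mathbf s)_j^\circ\|^2+o_P(\hat\lambda^2).
$$

All of these are below $c^2\hat\lambda^2$ if $\nu_N\sigma^2/(nc^2\lambda_{\rm edge}^2)$ has limit below one. At least one is above $c^2\hat\lambda^2$ if the limit exceeds one. The limit is $\nu\gamma/(v\xi)$, or $\nu/v$ if $\gamma=\infty$.

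Lemma S1 now gives the correct core blocks under (H), and assertion 2 when (H) is reversed. Since $\Pr(\hat\tau>0)\to\varrho$, the theorem follows. ∎

*Proof of Corollary 1.* For $c\le1$ we have $J=J_\gamma$, and

$$J(v\xi)-J(\xi)=\tfrac12\{(v-1)\xi-\gamma\log v\}.$$

Thus (N) is equivalent to $\xi>(V-1)(2/3+\gamma\log v)$. Since $J_\gamma$ increases on $[\gamma,\infty)$, combining this with (H) gives $a_*$.

Setting $\gamma=0$ gives part 1. The lower bound on $\xi$ from (N) is at most $\gamma$ exactly when $\gamma\ge\gamma_V$, which gives part 2. For $\nu>v$, $J_\gamma(\nu\gamma/v)$ is a positive multiple of $\gamma$, which gives part 3. The case $\gamma=\infty$ follows directly from Theorem 2. ∎

*Proof of Theorem 3.* The approximation, equicontinuity and tightness in S5 hold uniformly in the offset. By Lemma S2(b), the interval $\{\lambda:-A\le\tau(\lambda)\le-1/A\}$ has logarithmic length $O(1/w_N)$. It meets a coarse grid with probability $O\{1/(\iota_Nw_N)\}\to0$.

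The positive values of $\tau$ still become dense, because $\iota_N\to0$. Hence $\hat\tau$ converges in distribution to the minimizer of $Z$ on $[0,\infty)$, which is positive almost surely. The case $\hat\tau>0$ in the proof of Theorem 2 gives $\pi_N\to1$. ∎
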